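# A Near-Quadratic Lower Bound for Constant-Pass Streaming Fair $k$-Center with Many Groups and Relaxed Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-center clustering selects $k$ representatives from a dataset that is split into $m$ groups, each with its own quota. For two groups, Guo, Lin, Jia and Chen gave one-pass algorithms with memory $O(k\log\alpha)$, where $\alpha$ is the aspect ratio. Their ratio is $5+\epsilon$ in general and $3+\epsilon$ on semi-structured streams, in which the groups arrive one after another.

We show that this memory bound is out of reach for many groups, even if the ratio, the quotas and the number of passes are all relaxed. Fix constants $p$, $\beta$ and $\epsilon>0$. For large $m$, a randomized $p$-pass algorithm that exceeds each quota by a factor of at most $\beta$ needs $m^{2-\epsilon}$ bits to guarantee any ratio depending only on $m$ and $k$. This holds for semi-structured streams on the real line. For $k=m$, the exponent matches the $O(k^2)$ points known to suffice in one pass with exact quotas.

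The proof gives the same near-quadratic bound for estimating the optimum of bipartite load balancing within any constant factor in any constant number of passes.

## 1 Introduction

A summary of a large dataset is often required to contain only a limited number of items from each category. The fair $k$-center problem models this requirement (Kleindessner, Awasthi, and Morgenstern 2019). The dataset is a disjoint union $S=S_1\cup\dots\cup S_m$, at most $k_l$ centers may be taken from $S_l$, and the largest distance from a point to its nearest center is minimized.

Guo et al. (2026) solve the problem in a stream by keeping a small set of well-separated points for each group. They prove a memory bound of $O(k\log\alpha)$ for $m=2$, and they obtain a better ratio when the stream is *semi-structured*, that is, sorted by group. Keeping up to $k$ points per group becomes expensive when there are many categories. With one center per category, it costs $k^2$ points.

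Kale (2019) showed that quadratic memory is necessary for one pass, exact quotas and arbitrary order. An application could reasonably give up all three conditions. It could sort the data by group, read it several times, and tolerate a constant multiple of each quota. It could also accept a much larger radius. We prove that these concessions together do not save any polynomial factor in memory.

### 1.1 Related Work

**Fair $k$-center for big data.** The offline problem has a 3-approximation (Chen et al. 2016; Jones, Nguyen, and Nguyen 2020). For matroid center, which includes it, Kale (2019) gave a one-pass $(17+\epsilon)$-approximation that stores $O_\epsilon(k^2)$ points. Chiplunkar, Kale, and Ramamoorthy (2020) gave a two-pass algorithm with ratio arbitrarily close to 3. Guo et al. (2026) obtained the one-pass ratios quoted above, and Lin et al. (2026) improved on the ratio 5 in Euclidean space.

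**Load balancing in streams.** Relaxing the quotas leads to load balancing, in which clients are assigned to adjacent servers so as to minimize the largest load. For $n$-vertex graphs and near-linear memory, Konrad and Rosén (2013) achieved ratio $O(\sqrt n)$ in one pass. Assadi, Bernstein, and Langley (2023) achieved ratio $O(1)$ in $O(\log n)$ passes.

The closest lower bound is due to Assadi et al. (2025). Using graphs called matching-contractors, they proved that finding an $n^{1/4-O(\epsilon)}$-approximate assignment in one pass takes $n^{1+\Omega(\epsilon^2)}$ bits. They proposed multi-pass lower bounds as a further direction. Hoppenworth, Mahabadi, and Tarnawski (2026) gave improved bounds for the associated sparsifiers.

**Multi-pass lower bounds.** Deciding whether a perfect matching exists takes $n^{2-o(1)}$ bits in two passes (Assadi and Raz 2020), and even in $o(\sqrt{\log n})$ passes (Chen et al. 2021). These results separate load 1 from load at least 2. They do not apply once each quota may be doubled.

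### 1.2 Our Contributions

Let the number of passes $p$, the violation factor $\beta$ and $\epsilon>0$ be arbitrary constants, and let $m$ be large.

- We prove that distinguishing load 1 from load greater than $\beta$, with $m$ servers and at most $m$ clients, takes $m^{2-\epsilon}$ bits in $p$ passes. This holds even if the edges arrive server by server (Thm. 1).
- We deduce the same bound for fair $k$-center with violation $\beta$, on semi-structured streams on the line with equal quotas. It holds for every ratio depending only on $m$ and $k$, and also for estimating the radius (Thm. 2).

For $k=m$, Kale's algorithm shows that the exponent 2 is optimal. For load balancing, the algorithm of Assadi, Bernstein, and Langley shows that Thm. 1 cannot extend to $O(\log m)$ passes.

## 2 Preliminary and Proof Framework

Write $[t]=\{1,\dots,t\}$ and $k=\sum_l k_l$. The *cost* of $C\subseteq S$ is $\max_{x\in S}d(x,C)$.

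**Definition 1.** ($\beta$-fair set) A set $C\subseteq S$ is *$\beta$-fair* if $|C\cap S_l|\le\beta k_l$ for every $l$. The optimal radius $r^*$ is the least cost of a 1-fair set.

A streaming algorithm with memory $s$ keeps a state of $s$ bits and computes its output from its final state. It reads the stream in the same order in every pass. Its running time is unrestricted, and it has free access to a random string. We write $\mathrm{TV}$ for total variation distance and measure entropy in bits.

### 2.1 From Load Balancing to Clustering

For a bipartite graph $H$ of *clients* and *servers*, $\mathrm{load}(H)$ is the least $L$ for which every client can be assigned to an adjacent server with at most $L$ clients per server. By Hall's theorem, $\mathrm{load}(H)$ exceeds an integer $\beta$ exactly when some client set $X$ satisfies $|X|>\beta|N(X)|$.

We turn edges into points, as in Kale (2019). Suppose $H$ has servers $1,\dots,m$ and at most $m$ clients, none of them isolated. Let $q,\rho\ge1$ be integers. Replace each client by $q$ copies, and number all copies $1,2,\dots$. For each edge between a copy $v$ and a server $l$, put the point
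$$(\rho+1)mv+l\in\mathbb R$$
into $S_l$. The points arising from one copy form a *cluster*. Set every quota to $q$, so that $k=qm$ and $\alpha\le(\rho+1)mk$.

**Lemma 1.** (1) A nonempty set $C\subseteq S$ has cost at most $\rho m$ if and only if it meets every cluster. (2) If $\mathrm{load}(H)=1$, then $r^*\le m$. (3) If $\mathrm{load}(H)>\beta$, then no $\beta$-fair set meets every cluster.

*Proof.* Clusters have diameter less than $m$, and different clusters are more than $\rho m$ apart. This gives (1). For (2), choose in each cluster the point of the server assigned to its client. For (3), take $X$ with $|X|>\beta|N(X)|$. Its $q|X|$ clusters contain only points of groups in $N(X)$, and these groups supply at most $\beta q|N(X)|$ centers. ∎

### 2.2 Proof Framework

We hide one bit $\theta$ in a graph, in two stages.

- **Encryption stage.** The bit is wrapped in $p$ layers. Each layer uses Shamir's (1979) secret sharing and masks the shares with entries of a random table of quadratic size. The key that locates these entries is stored in the enclosing layer, so a pass can remove only one layer.
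- **Graph stage.** Each client represents a guess about a small piece of every layer. The clients with wrong guesses can be served with load 1. Those with correct guesses have servers of their own when $\theta=1$, and too few neighbors when $\theta=0$.

Masking with randomly shifted windows of a large table comes from bounded-storage cryptography (Maurer 1992; Dziembowski and Maurer 2004). Hiding the relevant part of a dense graph behind another hard instance follows Assadi and Raz (2020) and Chen et al. (2021). Their constructions transmit information along paths, which stop constraining the assignment once a server may take two clients. Our construction uses the redundancy of the shares instead, and this withstands any constant load.

### 2.3 A Coloring of the Cyclic Group

The following lemma lets a dense graph contain every translation as a matching. For each translation, the other edges at almost all of its clients go to a small set of servers. This is the contraction property studied by Assadi et al. (2025). The proof is a cyclic version of the geometric construction of Alon, Moitra, and Sudakov (2012).

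**Lemma 2.** For every $\gamma>0$ there are $\delta>0$ and a power $M$ of 3 with the following property. For every sufficiently large power $n$ of $M$, there are a coloring $\chi$ of $\mathbb Z_n$ with at most $n^\gamma$ colors and a set $E\subseteq\mathbb Z_n$ with $|E|\le n^{1-\delta}$ such that, for all $x,a,b\in\mathbb Z_n$,
$$x-2b\notin E\ \text{ and }\ \chi(2a-x)=\chi(x-2b)\quad\Longrightarrow\quad a=x-b\ \text{ or }\ a\in b+E.$$

*Proof.* Choose $M$ with $\ln M\ge 11/\gamma$, and let $n=M^D$. Each $u\in\mathbb Z_n$ has a unique vector $\hat u\in\mathbb Z^D$ of base-$M$ digits of absolute value at most $(M-1)/2$. Let $\mu$ be the mean of $\|\hat u\|^2$, and put
$$E=\{u:\ |\,\|\hat u\|^2-\mu\,|>D\}.$$
The squared digits of a uniform $u$ are independent and lie in $[0,M^2/4]$. Hoeffding's inequality gives $|E|\le2ne^{-32D/M^4}$, so $\delta=16/(M^4\ln M)$ works for large $n$.

The number of $w\in\mathbb Z^D$ with $\|w\|^2\le8D$ is at most $\sum_w e^{8D-\|w\|^2}\le(2e^8)^D$. Hence a greedy coloring with at most $(2e^8)^D$ colors separates all distinct $u,u'$ with $\|\hat u-\hat u'\|^2\le8D$. Let $\chi(u)$ record this color, the parities of the digits of $u$, and whether $u\in E$. This uses at most $e^{11D}\le n^\gamma$ colors.

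Now let $u=x-2b\notin E$ and $u'=2a-x$ have the same color. If $u=u'$, then $a=x-b$ because $n$ is odd. Otherwise, since the parities agree, $(\hat u+\hat u')/2$ is the digit vector of $(u+u')/2=a-b$. Neither $u$ nor $u'$ is in $E$, so
$$\Big\|\frac{\hat u+\hat u'}2\Big\|^2=\frac{\|\hat u\|^2+\|\hat u'\|^2}{2}-\frac{\|\hat u-\hat u'\|^2}{4}<\mu+D-2D.$$
Thus $a-b\in E$. ∎

## 3 Construction of the Hard Instances

Fix integers $p,\beta\ge1$ and a constant $\zeta\in(0,1)$. Set
$$R=\lceil2/\zeta\rceil,\qquad t=2\beta pR.$$
Layer $i\in[p]$ uses a coloring $\chi_i:\mathbb Z_n\to[K_i]$ and a set $E_i$ from Lem. 2. Their parameters $\gamma_i,\delta_i,M_i$ are chosen in Sec. 3.2. Asymptotic notation refers to $n\to\infty$ with $p,\beta,\zeta$ fixed.

### 3.1 Keys, Sites and Blocks

Let $h=\lfloor n/(p+1)\rfloor$ and
$$I_i=\{0,\dots,(p-i+1)h-1\}\qquad(0\le i\le p).$$
We also regard these intervals as subsets of $\mathbb Z_n$. A *type* is a vector $\tau\in[t]^p$, and a *site* is a pair $(\tau,x)$ with $x\in I_0$. We write $\tau_{>i}=(\tau_{i+1},\dots,\tau_p)$, and similarly for other ranges and vectors.

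The *key* of layer $i$ is $\kappa_i=(b_{i,j},\sigma_{i,j})_{j\in[t]}$. It consists of rows $b_{i,j}\in\mathbb Z_n$ and shifts $\sigma_{i,j}\in\{0,\dots,h-1\}$. The keys define offsets
$$o_i(\tau)=\sigma_{1,\tau_1}+\dots+\sigma_{i,\tau_i},\qquad o_0(\tau)=0.$$

**Definition 2.** ($i$-block) For $g\in I_i$ and a suffix $\tau_{>i}$, the *$i$-block* $(\tau_{>i},g)$ consists of the $t^i$ sites $(\tau,g+o_i(\tau))$ whose types have that suffix. A site is *$i$-live* if it belongs to an $i$-block.

The $i$-blocks are pairwise disjoint. For $i\ge1$, the $i$-block $(\tau_{>i},g)$ is the union of the $(i-1)$-blocks $((j,\tau_{>i}),g+\sigma_{i,j})$ over $j\in[t]$. The 0-blocks are the individual sites.

### 3.2 Alphabets and Parameters

We define prime fields $F_i$ and alphabets
$$\Sigma_i=\{\bot\}\cup([K_i]\times[K_i]\times F_i)$$
for $i=p,\dots,1$. The elements of $\Sigma_i$ are called *instructions*. Choose $t^p<|F_p|\le2t^p$. For $i<p$, choose
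$$|\Sigma_{i+1}|^{t^i}\le|F_i|\le2|\Sigma_{i+1}|^{t^i}$$
and fix a surjection $F_i\to\Sigma_{i+1}^{[t]^i}$. Through this map, a field element *encodes* one instruction for each prefix $\tau_{\le i}$.

Let $\mathcal P_i$ be the set of polynomials over $F_i$ of degree at most $Rt^{i-1}$. Since $|F_i|>t^i$, we can assign distinct nonzero points of $F_i$ to the prefixes $\tau_{\le i}$. For $f\in\mathcal P_i$, write $f[\tau]$ for its value at the point of $\tau_{\le i}$. Interpolation gives two facts.

- **(P1)** Two distinct members of $\mathcal P_i$ agree at no more than $Rt^{i-1}$ points.
- **(P2)** If $f\in\mathcal P_i$ is uniform subject to a prescribed value $f(0)$, its values at any $Rt^{i-1}$ or fewer distinct nonzero points are independent and uniform.

Put $\mathcal P_0=\Sigma_1$ and $\Lambda_i=|\mathcal P_i|\cdots|\mathcal P_p|$. By downward induction, there is a constant $c_0$ depending only on $p,R,t$ such that
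$$\Lambda_i\le c_0(K_{i+1}\cdots K_p)^{c_0}\qquad(0\le i\le p).$$
This bound does not involve $K_i$, so we can choose the colorings one after another. Take
$$\gamma_1=\frac{\zeta}{pc_0},\qquad \gamma_{i+1}=\min\Big\{\gamma_i,\frac{\delta_i}{2pc_0}\Big\},$$
where Lem. 2 supplies $\delta_i$ and $M_i$ from $\gamma_i$. Let $n$ be a large common power of $M_1,\dots,M_p$. Then $\Lambda_i\le c_0n^{\delta_i/2}$ for $i\ge1$, and we have
$$\Lambda_0=O(n^\zeta),\qquad |E_i|\,\Lambda_i=o(n)\quad(i\in[p]).\tag{1}$$

### 3.3 The Encryption Stage

Alg. 1 generates the layers from the innermost one outward.

> **Algorithm 1: Hiding a bit**
>
> **Input:** $\theta\in\{0,1\}$.
>
> 1. Draw all keys $\kappa_i$ and all *tables* $Y_i:[t]^p\times\mathbb Z_n\times I_0\to F_i$ independently and uniformly.
> 2. **For** $i=p,p-1,\dots,1$, perform Steps 3–6.
> 3. Give each $i$-block $B$ a *secret* in $F_i$. If $i=p$, the secret is $\theta$. Otherwise it is the least element encoding the instructions $\mathrm{ins}_{i+1}(\tau,x)$ of the sites of $B$.
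> 4. Independently for each $i$-block $B$, draw $P_B\in\mathcal P_i$ uniformly subject to $P_B(0)$ being the secret of $B$.
> 5. Define the *ciphertext* $W_i:[t]^p\times I_i\to F_i$ by
> $$W_i(\tau,g)=P_B[\tau]+Y_i(\tau,b_{i,\tau_i},g+o_i(\tau)),\qquad B=(\tau_{>i},g).$$
> 6. Set $\mathrm{ins}_i(\tau,x)=\bot$ if the site is not $i$-live. Otherwise set
> $$\mathrm{ins}_i(\tau,x)=\big(\chi_i(x-2b_{i,\tau_i}),\ \chi_i(x-2o_i(\tau)),\ W_i(\tau,x-o_i(\tau))\big).$$

Note that $\mathrm{ins}_i$ is a function of $\kappa_{\le i}$ and $W_i$.

### 3.4 The Auxiliary Graph

Consider triples $(\tau,x,f)$, where $(\tau,x)$ is a site and
$$f=(f_0,\dots,f_p)\in\mathcal P_0\times\dots\times\mathcal P_p.$$
Such a triple *claims* one instruction for each layer. Its first claim is $f_0$. For $2\le i\le p$, its $i$th claim is the instruction that $f_{i-1}(0)$ encodes for the prefix $\tau_{<i}$.

The *clients* of the graph $H$ are the triples with no claim equal to $\bot$. This set does not depend on $\theta$ or on any random choice. Write the $i$th claim of a client as $(c_i,c_i',w_i)$. There are four kinds of servers.

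- **Gate servers.** Each client has its own gate server. The two are adjacent if $f_0\ne\mathrm{ins}_1(\tau,x)$.
- **Table servers.** Layer $i$ has a server for each triple $(\tau,a,f_{\ge i})$ with $a\in\mathbb Z_n$. It is adjacent to each client with the same $\tau$ and $f_{\ge i}$ that satisfies
$$\chi_i(2a-x)=c_i\quad\text{and}\quad f_i[\tau]+Y_i(\tau,x-a,x)\ne w_i.$$
- **Block servers.** Layer $i$ has $Rt^{i-1}$ servers for each triple $(\tau_{>i},a,f_{\ge i})$ with $a\in\mathbb Z_n$. They are adjacent to each client with the same $\tau_{>i}$ and $f_{\ge i}$ that satisfies $\chi_i(2a-x)=c_i'$.
- **Final servers.** Each site has one server, adjacent to the clients at that site with $f_p(0)=1$.

There are no other edges. By (1), $H$ has $O(n\Lambda_0)=O(n^{1+\zeta})$ vertices.

Call a client *$i$-true* if its site is $i$-live, $f_0=\mathrm{ins}_1(\tau,x)$, and $f_e$ is the polynomial of the $e$-block containing the site for every $1\le e\le i$. If a client is $(i-1)$-true, then its $i$th claim equals $\mathrm{ins}_i(\tau,x)$. This claim is not $\bot$, so the site is $i$-live.

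### 3.5 Analysis of the Two Cases

**Lemma 3.** If $\theta=1$, then $\mathrm{load}(H)=1$. For either value of $\theta$, no client is isolated.

*Proof.* Assign every client that is not 0-true to its gate server.

Next consider a client that is $(i-1)$-true but not $i$-true. Its site lies in an $i$-block $B=(\tau_{>i},g)$, and $f_i\ne P_B$. Its labels $f_{<i}$ are determined by its site. There are two cases.

*Case (1): $f_i[\tau]\ne P_B[\tau]$.* Put $b=b_{i,\tau_i}$ and $a=x-b$. Then $\chi_i(2a-x)=\chi_i(x-2b)=c_i$, and
$$f_i[\tau]+Y_i(\tau,b,x)\ne P_B[\tau]+Y_i(\tau,b,x)=w_i.$$
So we may assign the client to the table server $(\tau,a,f_{\ge i})$. This server determines $\tau$, $x$ and $f_{\ge i}$, and hence receives only one client.

*Case (2): $f_i[\tau]=P_B[\tau]$.* Since $2g-x=x-2o_i(\tau)$, the client is adjacent to the block servers of $(\tau_{>i},g,f_{\ge i})$. The clients sent to this triple occupy distinct sites of $B$ at which $f_i$ agrees with $P_B$. By (P1), there are at most $Rt^{i-1}$ of them, so each can have its own server.

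Only the $p$-true clients remain, and there is at most one per site. If $\theta=1$, each of them takes the final server of its site. For either value of $\theta$, each of them is adjacent to a block server by the calculation in Case (2). ∎

**Lemma 4.** If $\theta=0$ and $n$ is sufficiently large, then $\mathrm{load}(H)>\beta$.

*Proof.* Call a $p$-block *clean* if all its sites $(\tau,x)$ satisfy
$$x-2b_{i,\tau_i}\notin E_i\quad\text{and}\quad x-2o_i(\tau)\notin E_i\qquad\text{for all }i\in[p].$$
Each pair $(i,\tau)$ excludes at most $2|E_i|$ of the $h$ blocks. Hence $h-o(n)$ blocks are clean.

Every site of a $p$-block is live in all layers, so it carries exactly one $p$-true client. Let $X$ be the set of $p$-true clients in clean blocks. Then $|X|=\Omega(n)$. No gate server or final server is adjacent to $X$. We count the remaining neighbors layer by layer.

*Table servers of layer $i$.* A client of $X$ is not adjacent to the table server with $a=x-b_{i,\tau_i}$, because $f_i[\tau]+Y_i(\tau,b_{i,\tau_i},x)=w_i$. By Lem. 2, all its table neighbors therefore have $a\in b_{i,\tau_i}+E_i$. There are at most $t^p|E_i|\Lambda_i=o(n)$ such servers in total.

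*Block servers of layer $i$.* By Lem. 2, a block neighbor of a client of $X$ has either $a\in o_i(\tau)+E_i$ or $a=x-o_i(\tau)$. The first alternative accounts for at most $Rt^{i-1}\cdot t^p|E_i|\Lambda_i=o(n)$ servers.

For the second alternative, partition $X$ according to $i$-blocks. Each part has $t^i$ clients, which share $\tau_{>i}$ and $x-o_i(\tau)$. They also share $f_{\ge i}$, since they lie in the same $e$-block for every $e\ge i$. Each part thus contributes only $Rt^{i-1}$ servers, for a total of at most $R|X|/t$.

Summing over the layers gives
$$\beta|N(X)|\le\frac{\beta pR}{t}|X|+o(n)=\frac{|X|}2+o(n)<|X|.\qquad∎$$

## 4 Lower Bounds on Semi-structured Streams

Let $Y_{i,j}$ be the restriction of $Y_i$ to the types with $\tau_i=j$. A *layered stream* consists of $pt+1$ segments which are, in order, fixed functions of
$$Y_{p,1},\dots,Y_{p,t},\quad Y_{p-1,1},\dots,Y_{p-1,t},\quad\dots,\quad Y_{1,1},\dots,Y_{1,t},\quad(\kappa_1,W_1).$$

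The edges of $H$ can be presented server by server as a layered stream. The neighborhood of a table server depends on a single $Y_{i,j}$. The gate edges depend only on $(\kappa_1,W_1)$, and all other edges are fixed. So the gate, block and final servers can form the last segment.

We now show that $p$ passes over a layered stream reveal almost nothing about $\theta$.

### 4.1 Hiding One Layer

**Lemma 5.** Fix $i$ and $\kappa_{<i}$, and let $2\Delta\le nh$. Suppose that $Y_{i,1},\dots,Y_{i,t}$ are independent, and that each is uniform on a set containing at least a $2^{-\Delta}$ fraction of its possible values. For a key $\kappa_i$ and an assignment $z$ of secrets to the $i$-blocks, let $W_i(\kappa_i,z)$ be the random ciphertext produced by Steps 4–5. Then, for a uniform key,
$$\mathbb E_{\kappa_i}\max_z\ \mathrm{TV}\big(W_i(\kappa_i,z),\text{uniform}\big)\le n2^t\Big(\frac{2\Delta}{nh}\Big)^{(R+1)/2}.$$

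*Proof.* Let $\mathcal A=F_i^{\,t^{p-1}}$. For $b\in\mathbb Z_n$ and $y\in I_{i-1}$, define
$$U_j(b,y)=\big(Y_i(\tau,b,y+o_{i-1}(\tau))\big)_{\tau:\,\tau_i=j}\in\mathcal A.$$
These vectors occupy disjoint entries of $Y_{i,j}$. Order the pairs $(b,y)$ lexicographically. Let $\phi_j(b,y)\ge0$ be $\log|\mathcal A|$ minus the entropy of $U_j(b,y)$ conditioned on the earlier vectors $U_j$. The entropy of $Y_{i,j}$ is within $\Delta$ of its maximum, so the same holds for any subset of its entries. The chain rule gives
$$\sum_{b,y}\phi_j(b,y)\le\Delta.\tag{2}$$

Fix $\kappa_i$ and $z$. Grouping the types by $\tau_i$, write the ciphertext at position $g\in I_i$ as
$$W_i(\cdot,g)=Z(g)+V(g)\in\mathcal A^t.$$
Here $V_j(g)=U_j(b_{i,j},g+\sigma_{i,j})$, and $Z_j(g)$ lists the corresponding values $P_B[\tau]$. The vectors $Z(g)$ are independent of each other and of the tables. Any $R$ components of $Z(g)$ involve $Rt^{i-1}$ values of each polynomial, so they are jointly uniform by (P2).

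Condition on $V(g')$ and $Z(g')$ for all $g'<g$. The components $V_j(g)$ are still independent. Write their laws as $u+\nu_j$, where $u$ is uniform on $\mathcal A$. The signed measure $\nu_j$ has total mass zero and depends only on the earlier values of $V_j$. The conditional law of $W_i(\cdot,g)$ is
$$\sum_{J\subseteq[t]}\mathrm{law}(Z(g))*\Big(\bigotimes_{j\in J}\nu_j\otimes\bigotimes_{j\notin J}u\Big),$$
where $*$ denotes convolution.

The term $J=\emptyset$ is the uniform law. Every term with $1\le|J|\le R$ vanishes. Indeed, adding uniform noise to $Z(g)$ outside $J$ makes it uniform on $\mathcal A^t$, and the convolution of the uniform law with a measure of total mass zero is zero. The conditional distance from uniform is therefore at most
$$\sum_{|J|>R}\ \prod_{j\in J}\|\nu_j\|_1.$$

The earlier values of $V_j$ all precede $U_j(b_{i,j},g+\sigma_{i,j})$ in the lexicographic order. Since conditioning reduces entropy, Pinsker's and Jensen's inequalities give
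$$\mathbb E\|\nu_j\|_1\le\sqrt{2\phi_j(b_{i,j},g+\sigma_{i,j})}.$$

The distance of a sequence from uniform is at most the sum of the expected distances of its terms, each conditioned on the earlier terms. By convexity, conditioning on more variables can only increase these expectations. As the $\nu_j$ are independent, we obtain
$$\mathrm{TV}\big(W_i(\kappa_i,z),\text{uniform}\big)\le\sum_{g\in I_i}\sum_{|J|>R}\prod_{j\in J}\sqrt{2\phi_j(b_{i,j},g+\sigma_{i,j})}.$$

The right side does not depend on $z$. The pairs $(b_{i,j},\sigma_{i,j})$ are independent, and each is uniform over $nh$ values. By (2) and Jensen's inequality, each factor has expectation at most $\sqrt{2\Delta/(nh)}\le1$. There are at most $n2^t$ products, each with at least $R+1$ factors. ∎

### 4.2 Hiding All Layers

Fix a deterministic $p$-pass algorithm with memory $s\le n^{2-\zeta}$ that reads a layered stream. Record its state at the end of every segment. Let $\Pi_i$ be the list of recorded states up to the end of segment $Y_{i,t}$ in pass $i$. This list has at most $p(pt+1)s$ bits, and it has two further properties.

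- **(S1)** An event $\Pi_i=\pi$ is an intersection of conditions, each involving only one $Y_{e,j}$ or only $(\kappa_1,W_1)$. These conditions say that each segment takes one recorded state to the next. For $i=1$, none involves $(\kappa_1,W_1)$.
- **(S2)** For $i<p$, the table $Y_i$ is not read between the end of $\Pi_i$ and the end of $\Pi_{i+1}$. The table $Y_p$ is not read after the end of $\Pi_p$.

Fix $\theta$. For $Q\subseteq[p]$, let $\mathcal D_Q$ be the distribution obtained from Alg. 1 by drawing $W_i$ uniformly and independently in Step 5 whenever $i\in Q$. All later steps use the replaced ciphertext. The real distribution is $\mathcal D_\emptyset$.

Define the *view*
$$G_i=\big(\Pi_i,\ \kappa_1,\dots,\kappa_p,\ W_1,\dots,W_p,\ (Y_e)_{e\ne i}\big).$$
Let $\mathrm{dist}_i(Q,Q')$ be the total variation distance between its laws under $\mathcal D_Q$ and $\mathcal D_{Q'}$. Finally, set
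$$\Delta=p(pt+1)n^{2-\zeta}+\log n,\qquad \eta=\frac1n+n2^t\Big(\frac{2\Delta}{nh}\Big)^{(R+1)/2}.$$
We have $\Delta/(nh)=O(n^{-\zeta})$ and $R\ge2/\zeta$, so $\eta=O(n^{-\zeta/2})$.

**Lemma 6.** Let $Q\subseteq\{i+1,\dots,p\}$. Put $Q'=Q$ if $i=1$, and $Q'=Q\cup\{i-1\}$ otherwise. For large $n$, we have $\mathrm{dist}_i(Q',Q'\cup\{i\})\le\eta$.

*Proof.* Let $O=(Y_{<i},\kappa_{<i},W_{<i})$, which is empty for $i=1$. For $i\ge2$, the ciphertext $W_{i-1}$ is drawn afresh. So under both distributions, $O$ is independent of $Y_{\ge i}$, of $\kappa_{\ge i}$, and of the random choices made in layers $i,\dots,p$.

The list $\Pi_i$ is a function of $O$ and $Y_{\ge i}$. Hence the components of $G_i$ other than $W_i$ have the same joint law under both distributions. Under $\mathcal D_{Q'\cup\{i\}}$, the ciphertext $W_i$ is uniform and independent of them. It remains to bound its expected conditional distance from uniform under $\mathcal D_{Q'}$.

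Fix $O$ and $Y_{>i}$. By (S1), the values of $\Pi_i$ partition the possible values of $(Y_{i,1},\dots,Y_{i,t})$ into at most $2^\Delta/n$ product sets. With probability at least $1-1/n$, the set that occurs has density at least $2^{-\Delta}$. Each of its $t$ factors then has density at least $2^{-\Delta}$ as well.

Condition on such a set. The key $\kappa_i$ is still uniform. Conditioning further on $\kappa_{\ge i}$ and $W_{>i}$ fixes the secrets of the $i$-blocks. It does not change the law of $Y_i$, because these variables are generated without using $Y_i$. Lem. 5 bounds the expected distance by $\eta-1/n$. The maximum over $z$ in that lemma allows the secrets to depend on the key. ∎

**Lemma 7.** For large $n$, every $i\in[p]$ and every $Q\subseteq\{i+1,\dots,p\}$,
$$\mathrm{dist}_i(Q,Q\cup\{i\})\le(2^i-1)\eta.$$
Consequently, the laws of the algorithm's final state for $\theta=0$ and $\theta=1$ are within total variation distance $2^{p+1}\eta=o(1)$.

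*Proof.* We use induction on $i$. The case $i=1$ is Lem. 6.

For $i\ge2$, let $G_i'$ be $G_i$ with $Y_{i-1}$ removed. By (S2), $G_i'$ is a function of $G_{i-1}$. We first show that removing $Y_{i-1}$ does not change the distance between $\mathcal D_Q$ and $\mathcal D_{Q\cup\{i\}}$.

Write $\kappa$ for the list of all keys, and set $W_{p+1}=\theta$. Under either distribution, the joint probability of the tables, keys and ciphertexts is a constant times
$$\prod_{e=1}^p\Pr[W_e\mid Y_e,\kappa,W_{e+1}].$$
The table $Y_{i-1}$ occurs only in factor $i-1$, which is the same for the two distributions. By (S1), the conditional law of $Y_{i-1}$ given $G_{i-1}$ is therefore proportional to
$$\mathbf 1\big[Y_{i-1}\text{ satisfies its conditions in }\Pi_{i-1}\big]\cdot\Pr[W_{i-1}\mid Y_{i-1},\kappa,W_i].$$
This law depends only on $\Pi_{i-1}$, the keys and the ciphertexts, all of which are contained in $G_i'$. So it is also the conditional law of $Y_{i-1}$ given $G_i'$, under both distributions. Hence $\mathrm{dist}_i(Q,Q\cup\{i\})$ equals the distance between the two laws of $G_i'$.

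The variable $G_i'$ is a function of $G_{i-1}$ and also a function of $G_i$. The triangle inequality gives
$$\begin{aligned}\mathrm{dist}_i(Q,Q\cup\{i\})\le{}&\mathrm{dist}_{i-1}(Q,\ Q\cup\{i-1\})\\&+\mathrm{dist}_i(Q\cup\{i-1\},\ Q\cup\{i-1,i\})\\&+\mathrm{dist}_{i-1}(Q\cup\{i-1,i\},\ Q\cup\{i\}).\end{aligned}$$
The first and third terms are at most $(2^{i-1}-1)\eta$ by induction. The second is at most $\eta$ by Lem. 6. This completes the induction.

By (S2), the final state is a function of $G_p$. For either value of $\theta$, its real law is thus within $2^p\eta$ of its law under $\mathcal D_{\{p\}}$. The latter does not depend on $\theta$. ∎

### 4.3 The Main Theorems

**Theorem 1.** Fix integers $p,\beta\ge1$ and $\epsilon\in(0,1)$, and let $m$ be sufficiently large. Consider bipartite graphs with $m$ servers and at most $m$ clients, whose edges arrive server by server. Every randomized $p$-pass algorithm that distinguishes load 1 from load greater than $\beta$ with probability at least $2/3$ uses at least $m^{2-\epsilon}$ bits.

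*Proof.* Take $\zeta=\epsilon/3$. The graph $H$ has at most $c_1n^{1+\zeta}$ vertices for a constant $c_1$. The common powers of $M_1,\dots,M_p$ form a geometric progression. Choose the largest such $n$ with $c_1n^{1+\zeta}\le m-1$. Then $n=\Omega(m^{1/(1+\zeta)})$. Since $(2-\zeta)/(1+\zeta)>2-3\zeta$, we have $n^{2-\zeta}\ge m^{2-\epsilon}$ for large $m$.

Add servers to the last segment until there are $m$ servers, and add one client adjacent to all $m$ of them. The new client can use a new server, so Lems. 3 and 4 still hold. The stream is still layered, and now no vertex is isolated.

A correct algorithm accepts with probability at least $2/3$ when $\theta=1$, and at most $1/3$ when $\theta=0$. Suppose it uses at most $n^{2-\zeta}$ bits. Applying Lem. 7 to each value of its random string shows that these probabilities differ by $o(1)$, a contradiction. ∎

**Theorem 2.** Fix integers $p,\beta\ge1$ and $\epsilon\in(0,1)$. Let $m$ be sufficiently large, and let $q,\rho\ge1$ be arbitrary integers. Consider semi-structured streams of integer points on the line with $m$ groups, quotas $k_l=q$, and aspect ratio at most $(\rho+1)mk$. A randomized $p$-pass algorithm needs at least $m^{2-\epsilon}$ bits to perform either of the following tasks with probability at least $2/3$:

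1. Distinguish inputs with $r^*\le m$ from inputs on which every $\beta$-fair set has cost greater than $\rho m$.
2. Output a $\beta$-fair set of cost at most $\rho r^*$.

*Proof.* Apply the embedding of Sec. 2.1 to the graphs in the proof of Thm. 1. Servers become groups, so the resulting stream is both semi-structured and layered.

By Lem. 1, the first task determines $\theta$. For the second task, accept exactly when the output meets every cluster. The intervals containing the clusters are fixed in advance, so this test needs only the output. If $\theta=1$, a correct output has cost at most $\rho m$ and meets every cluster. If $\theta=0$, a correct output is $\beta$-fair and misses a cluster.

Either task therefore determines $\theta$ with probability at least $2/3$. As in Thm. 1, Lem. 7 gives the memory bound. ∎

For $q=1$ and $\rho\le k^{O(1)}$, these instances have $k=m$ and $\log\alpha=O(\log k)$, and each point fits in $O(\log k)$ bits. We obtain:

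**Corollary 1.** Fix $\epsilon>0$. When the number of groups may be as large as $k$, no algorithm with a constant number of passes, a constant violation factor and ratio $k^{O(1)}$ can work in $k^{2-\epsilon}\log^{O(1)}\alpha$ words of $O(\log k)$ bits. This holds even for semi-structured streams on the line.

## 5 Conclusion

With one center per group, the memory exponent of constant-ratio fair $k$-center is 2 for every constant number of passes and every constant violation factor. Sorting the stream by group does not lower it. The same exponent holds for constant-factor estimation in load balancing.

The proof needs $p$ and $\beta$ to be fixed, because the parameters $\gamma_i$ decrease rapidly from layer to layer. It remains open how fast they can grow before the near-quadratic bound fails. The optimal multi-pass memory when $k$ is much larger than $m$ is also left open.
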